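# Averaged over Budget Scales, the Approximation Threshold for Monotone Submodular Pareto Frontiers Is $e^{-1/e}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pareto frontier of a monotone submodular utility and a linear cost records the best utility at every budget. For a single budget, the best ratio achievable with polynomially many value queries is $1-1/e\approx0.632$. We determine the corresponding threshold for the frontier as a whole. We measure a frontier by the geometric mean of its approximation ratios, with budgets weighted uniformly on a logarithmic scale. As the range of budgets grows, the optimal guarantee tends to $e^{-1/e}\approx0.692$.

The greedy algorithm attains this value for the cardinality cost. For arbitrary positive item costs, a dynamic program comes within any fixed $\varepsilon$ of it in polynomial time. Conversely, one distribution of instances holds every polynomial-query algorithm to $e^{-1/e}+o(1)$ at all budgets between $\operatorname{polylog}n$ and $n/\operatorname{polylog}n$ simultaneously.

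For the cardinality cost we also find the exact asymptotic tradeoff among average utility, budget violation and number of points. Finally, we show that $O(\log n)$ greedy prefixes retain the full $1-1/e$ guarantee at every cardinality.

## 1 Introduction

Recommendation, influence maximization and team formation all involve choosing items whose utility has diminishing returns and whose costs add up. Classical algorithms take a budget as input and return one set. Often, however, the budget is chosen only after seeing what different budgets would buy.

Vombatkere and Terzi [15] therefore ask for a small family of solutions that approximates the entire utility–cost curve. Their guarantees are determined by the worst point of the curve, so they inherit the single-budget barriers. Without extra cost the utility factor cannot exceed $1-1/e$, and full utility requires a logarithmic factor in cost [5, 9].

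These barriers do not say how far a computed *curve* must lie from the true one. The standard hard instance is hard at one budget and becomes easy at much smaller or much larger budgets. Rubinstein and Zhao [13] showed that a random cardinality budget does permit better ratios. They computed ratios of up to about $0.68$ for specific distributions, and proved that no distribution permits more than about $0.91$.

We find the exact answer. Our results concern normalized monotone submodular utilities in the value-oracle model. They are expressed through the function

$$\psi(\gamma)=\gamma e^{-\gamma/e},\qquad \psi(1)=e^{-1/e},\qquad\psi(e)=1 .$$

Below, "average" means the geometric mean over log-uniform budgets, in the limit of a long budget range.

- **Cardinality cost.** If budgets may be exceeded by a factor $\beta\in[1,e]$, the greedy frontier has average ratio at least $\psi(\beta)$ (Theorem 1). In particular, $e$ times the budget matches the optimum on average.
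- **Linear cost.** For $\beta=1$ and for $e/(e-1)\le\beta\le e$, average ratio $\psi(\beta)-\varepsilon$ is achievable in polynomial time for fixed $\varepsilon$ (Theorem 2). Items need not be small relative to the budget.
- **Summaries, for the cardinality cost.** One point per factor $e^h$ of budget gives average ratio $\psi(\beta e^{-h/2})$ (Theorem 3). Also, $O(\log n)$ points give the full ratio $1-1/e$ at every budget (Theorem 4).
- **Optimality.** None of these average ratios can be improved with polynomially many queries (Theorem 5).

It follows that the supremum of the Rubinstein–Zhao ratio over all budget distributions is exactly $e^{-1/e}$, for both cardinality and knapsack constraints.

## 2 Related Work

**A Single Budget.** Greedy achieves $1-1/e$ under a cardinality constraint [10], and this is optimal [5, 9]. Partial enumeration extends the ratio to a knapsack constraint [14], and seeds of size two suffice [7]. Ene and Nguyen [4] obtain $1-1/e-\varepsilon$ in nearly linear time. Jiang et al. [8] obtain exactly $1-1/e$ with $O(n^2)$ queries.

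**Averaging over Budgets.** The closest work is the budget-smoothed analysis of Rubinstein and Zhao [13]. Besides the bounds quoted above, they show that greedy is optimal for every distribution of cardinality budgets. They also show that weighted direct sums of single-budget hard instances are the worst cases. Our lower bound uses their direct-sum idea, with weights that follow a power law.

Judging an algorithm over many resource levels goes back at least to Young's loose competitiveness [18]. Comparing greedy with the optimum at a rescaled budget also underlies the analysis of min-sum set cover [6] and its $\ell_p$ versions [1].

**Approximate Pareto Frontiers.** Papadimitriou and Yannakakis [11] showed that approximate frontiers of polynomial size exist. Later work reduces the number of points or solver calls, given nearly exact solvers [2, 3].

For submodular utilities, the C-Greedy algorithm of [15] achieves $1-1/e$ at every cardinality with $O(n)$ points. The ParetoSummary algorithm of [15] keeps fewer points, but loses a factor that depends on their spacing. For linear costs, ParetoGreedy [15] records the prefixes of seeded greedy runs and has an instance-dependent guarantee. Our algorithm adds cost caps to those runs and restarts them from the current frontier, in the spirit of Qian et al. [12].

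## 3 Preliminaries

**Utilities and Costs.** Let $\mathcal V$ be a set of $n$ items. The utility $f:2^{\mathcal V}\to\mathbb R_{\ge0}$ is monotone and submodular, has $f(\emptyset)=0$, and is accessed by value queries. We write $f(T\mid S)=f(S\cup T)-f(S)$.

A *linear cost* is $c(S)=\sum_{v\in S}w_v$ with all $w_v>0$. The *cardinality cost* is the case $w_v=1$. For a real budget $B$ and a family $\mathcal P$ of sets, put

$$\mathrm{OPT}(B)=\max_{c(S)\le B}f(S),\qquad A_{\mathcal P}(B)=\max_{S\in\mathcal P,\ c(S)\le B}f(S),$$

where an empty maximum is $0$.

**Greedy Primitive.** $\texttt{Greedy}(S,\theta)$ orders the items outside $S$ that have weight at most $\theta$. It repeatedly picks an item of largest *density*, meaning marginal gain per unit cost with respect to $S$ and the earlier picks. The densities of the picks are nonincreasing. We use the standard guarantee [14, 17] that for every nonempty set $Q$ of eligible items and every prefix $P$,

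$$f(P\mid S)\ge\bigl(1-e^{-c(P)/c(Q)}\bigr)f(Q\mid S).\tag{1}$$

**Two Elementary Inequalities.** Applying $x\le e^{x-1}$ to $x=q+\gamma/e$ gives

$$1+\frac e\gamma\,q\le\frac{e^q}{\psi(\gamma)}\qquad(\gamma>0,\ q\ge0).\tag{2}$$

**Lemma 1.** *Let $0<t_0\le t_1$, let $q:[t_0,et_1]\to[0,1]$ be measurable, and put $I(z,z')=\int_z^{z'}q(y)\,dy/y$. Then*

$$\int_{t_0}^{t_1}\bigl(q(t)-I(t,et)\bigr)\frac{dt}t\le\frac12 .$$

*Proof.* The function $H(t)=\int_t^{et}q(y)\ln(et/y)\,dy/y$ is absolutely continuous and takes values in $[0,1/2]$. Almost everywhere, $tH'(t)=I(t,et)-q(t)$. So the integral equals $H(t_0)-H(t_1)$. ∎

## 4 The Average-Pareto Problem

In our notation, $\mathcal P$ is an *$(\alpha,\beta)$-approximate Pareto frontier* in the sense of [15] if $A_{\mathcal P}(\beta B)\ge\alpha\,\mathrm{OPT}(B)$ for every $B$. We replace the worst budget by an average that gives each order of magnitude the same weight.

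**Definition (Average ratio).** Fix a range $[B_1,B_2]$ with $\mathrm{OPT}(B_1)>0$ and *log-length* $L=\ln(B_2/B_1)>0$. The average ratio of $\mathcal P$ with cost factor $\beta$ is

$$\rho_\beta(\mathcal P)=\exp\left(\frac1L\int_{B_1}^{B_2}\ln\frac{A_{\mathcal P}(\beta B)}{\mathrm{OPT}(B)}\,\frac{dB}B\right).$$

Thus $-\ln\rho_1$ is the mean vertical distance between the true and computed frontiers on a log–log plot. A lower bound on $\rho_\beta$ also bounds the arithmetic mean of the ratios from below. When $\beta>1$, individual ratios can exceed $1$ and offset ratios below $1$.

**Problem (Average-Pareto).** Given $f$, $c$, $\beta$ and $[B_1,B_2]$, find a polynomial-size family $\mathcal P$ with $\rho_\beta(\mathcal P)$ as large as possible.

## 5 Computing Approximate Pareto Frontiers

### 5.1 Algorithm for the Cardinality Cost

We begin with unit weights, where the main idea is easiest to see. Let $G_j$ consist of the first $j$ items of $\texttt{Greedy}(\emptyset,1)$, with $G_j=\mathcal V$ for $j\ge n$. C-Greedy returns these prefixes.

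Let $\varphi$ be the piecewise linear interpolation of $j\mapsto f(G_j)$, and let $\varphi'$ be its right derivative. Then $\varphi$ is concave and nondecreasing, with $\varphi(0)=0$. No item has marginal gain above $\varphi'(t)$ at $G_{\lfloor t\rfloor}$. This gives the usual certificate

$$\mathrm{OPT}(B)\le\varphi(t)+B\varphi'(t)\qquad(t\ge0).\tag{3}$$

We apply it at a $1/e$ fraction of the algorithm's budget.

**Lemma 2.** *For every $\gamma>0$,*

$$\int_{B_1}^{B_2}\ln\frac{\varphi(\gamma B)}{\mathrm{OPT}(B)}\,\frac{dB}B\ge L\ln\psi(\gamma)-\frac12 .$$

*Proof.* Let $q(t)=t\varphi'(t)/\varphi(t)$, which lies in $[0,1]$ by concavity. With $I$ as in Lemma 1, $\varphi(et)=\varphi(t)e^{I(t,et)}$. Taking $t=\gamma B/e$ in (3) and using (2),

$$\mathrm{OPT}(B)\le\varphi(t)\Bigl(1+\frac e\gamma q(t)\Bigr)\le\frac{\varphi(\gamma B)}{\psi(\gamma)}\,e^{q(t)-I(t,et)} .$$

Take logarithms, integrate, and apply Lemma 1. ∎

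**Theorem 1.** *For the cardinality cost, every $\beta\in[1,e]$ and every range of log-length $L$, the greedy prefixes satisfy $\rho_\beta\ge\psi(\beta)\,e^{-1/L}$.*

*Proof.* For $T\ge1$, concavity gives $f(G_{\lfloor T\rfloor})\ge\varphi(T)\lfloor T\rfloor/T$. The total loss from rounding is therefore at most

$$\int_1^\infty\ln\frac T{\lfloor T\rfloor}\,\frac{dT}T=\frac12\sum_{j\ge1}\ln^2\Bigl(1+\frac1j\Bigr)\le\frac12\sum_{j\ge1}\frac1{j(j+1)}=\frac12 .\tag{4}$$

The inequality is Cauchy–Schwarz applied to $\int_j^{j+1}dx/x$. Now use Lemma 2 with $\gamma=\beta$. ∎

### 5.2 Algorithm for Linear Costs

With general weights the argument above breaks down. Large items make the attainable curve jump, and different budgets may call for different large items. We restart greedy from the frontier itself. This lets us bound the optimum using a concave function plus upward jumps, and we then show that the jumps do no harm on average.

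**The ParetoRestart algorithm.** Given $\varepsilon\in(0,1)$, let $K=\lceil5/\varepsilon\rceil$ and $N=\lceil4Ke^K\rceil$. Split $[\beta B_1,\beta B_2]$ into $\lceil L/K\rceil$ *windows* of log-length at most $K$. For each window, rescale the costs so that the window starts at $eK$, and run Algorithm 1. Return all sets recorded in all windows. Each record carries a *label*, which is an upper bound on its cost.

> **Algorithm 1: ParetoRestart (one window)**
>
> 1. Record $\emptyset$ with label $0$.
> 2. For $j=0,1,\dots,N$:
>    - Let $S_j$ be a set of maximum utility among records with label at most $j$.
>    - For each $Y\subseteq\mathcal V$ with $|Y|\le N^2+2$ and each $\theta\in\{1/N\}\cup\{w_v:v\in\mathcal V\}$, run $\texttt{Greedy}(S_j\cup Y,\theta)$.
>    - For each prefix $P$ of each run, including the empty prefix, record $S_j\cup Y\cup P$ with label $j+c(Y)+c(P)$.

**Theorem 2.** *Let $c$ be any linear cost, and let $\beta=1$ or $e/(e-1)\le\beta\le e$. ParetoRestart is deterministic, uses $(1+L)\,n^{\exp(O(1/\varepsilon))}$ queries and arithmetic operations, and returns a family with*

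$$\rho_\beta\ge\psi(\beta)\,e^{-\varepsilon-1/L}.$$

*The family is also a $(1-1/e,1)$-approximate Pareto frontier.*

Fix a window, and let $A(t)$ be the largest utility of a record with label at most $t$. This is a nondecreasing, right-continuous step function, and $A\le A_{\mathcal P}$. Every record made at stage $j$ or later either repeats $S_j$ or has label above $j$. Hence $A(j)=f(S_j)$.

The first lemma is a form of the usual partial-enumeration bound [7, 14] that holds for all budgets at once.

**Lemma 3.** *If $Y\subseteq O\subseteq\mathcal V$ and $|Y|\le N^2$, then $f(O)\le A(c(O))+f(O\setminus Y)/e$.*

*Proof.* Put $O'=O\setminus Y$ and $g=f(\cdot\mid Y)$. If $|O'|\le2$, stage $0$ records $O$ itself. Otherwise let $Z$ consist of the three heaviest items of $O'$. By submodularity, some $z\in Z$ has $\mu:=g(z\mid Z-z)\le g(Z)/3$.

Consider the stage-$0$ run with seed $Y\cup(Z-z)$ and cap $w_z$. All items of $O'\setminus Z$ are eligible. Let $P$ be the first prefix with $c(P)\ge c(O'\setminus Z)$. It overshoots by at most $w_z$, so its record has label at most $c(O)$. By (1), or trivially if $O'=Z$,

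$$\begin{aligned}g((Z-z)\cup P)&\ge(1-1/e)\,g(O'-z)+g(Z-z)/e\\&\ge(1-1/e)\,g(O')+g(Z)/e-\mu\ \ge\ (1-1/e)\,g(O').\end{aligned}$$

Add $f(Y)$ to both sides and use $g(O')\le f(O')$. ∎

Next we obtain a substitute for the certificate (3).

**Lemma 4.** *There are functions $F>0$ and $\pi\ge0$ on $[K,N]$, with $\pi$ nonincreasing, that have the following properties.*

1. *$F$ is right-continuous and piecewise linear with slope $\pi$. It has finitely many jumps, all upward, and $t\pi(t)\le F(t)$.*
2. *$F(T)\le(1+4/K)A(T)$ for $T\ge eK$.*
3. *For $t\in[K,Ke^K]$ and $B=et/\beta$, there are $s,b\ge0$ with $s+b\le B$ such that*

$$\mathrm{OPT}(B)\le F(t+s)+b\pi(t),\tag{5}$$

$$\mathrm{OPT}(B)\le F(et)+\bigl(F(t)+b\pi(t)\bigr)/e.\tag{6}$$

*Proof.* Define

$$a_j=A(j+1)-A(j),\qquad\pi(t)=\min_{0\le j\le\lfloor t\rfloor}a_j,\qquad\delta=A(eK)/K.$$

Lemma 3 with $Y=\emptyset$ shows that $\delta>0$. Summing the $a_j$ gives $A(t)\ge\lfloor t\rfloor\pi(t)$. In particular, $\pi\le\delta$ on $[K,N]$.

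For $K\le z\le t\le N$, summing over the unit intervals with integer endpoints inside $[z,t]$ gives $A(t)-A(z)\ge\int_z^t\pi-2\delta$. Put

$$F(t)=2\delta+\sup_{K\le z\le t}\Bigl(A(z)+\int_z^t\pi\Bigr).$$

Then $A+2\delta\le F\le A+4\delta$. This proves property 2 and the bound $t\pi(t)\le F(t)$. The function $F(t)-\int_K^t\pi$ is a running maximum that can increase only at jumps of $A$. This proves the rest of property 1.

For property 3, let $O$ be optimal for budget $B$, and note that $B\le N-1$. Call an item *small* if its weight is at most $1/N$. Split $O$ into its small items $O'$ and the remainder $Y$, and put $b=c(O')$ and $s=c(Y)$. Then $|Y|\le N^2$ and $t+s\le N$.

Choose $j\le t$ with $a_j=\pi(t)$. Let $P$ be the longest prefix of $\texttt{Greedy}(S_j,1/N)$ with $c(P)\le1$. Its record has label at most $j+1$, so $f(P\mid S_j)\le a_j$. If any small item lies outside $S_j\cup P$, then $c(P)>1-1/N$, and each such item has density at most $a_j/c(P)$. In either case,

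$$f(O'\mid S_j)\le a_j+\frac{N}{N-1}\,b\,a_j\le(b+2)\,a_j\le b\pi(t)+2\delta .$$

Since $f(S_j\cup Y)\le A(t+s)$, submodularity gives (5). Similarly, $f(O')\le A(t)+b\pi(t)+2\delta\le F(t)+b\pi(t)$, and Lemma 3 gives (6). ∎

Let $q(t)=t\pi(t)/F(t)\in[0,1]$, and define $I$ as in Lemma 1. Let $M(z,z')$ be the sum of the jumps of $\ln F$ in $(z,z']$. Then

$$F(z')=F(z)\,e^{I(z,z')+M(z,z')},\qquad e^{I(z,z')}\le1+\frac1{F(z)}\int_z^{z'}\pi .\tag{7}$$

The inequality follows by inserting $F(y)\ge F(z)+\int_z^y\pi$ into $I(z,z')=\int_z^{z'}\pi(y)/F(y)\,dy$. Define

$$\Lambda(t)=\frac{e^{q(t)-I(t,et)}}{\psi(\beta)},\qquad\omega(z)=\min\Bigl\{M(z,e^{1/6}z),\ \frac1{20}\Bigr\}.$$

The quantity $\Lambda$ is the bound that appeared in Lemma 2. When $\beta=1$, a jump just above the budget can make the ratio worse than this bound. The next lemma shows that the loss is recovered at larger budgets, where the jump is affordable.

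**Lemma 5.** *Let $t\in[K,Ke^K]$ and $U=\mathrm{OPT}(et/\beta)$. If $\beta\ge e/(e-1)$, then $U/F(et)\le\Lambda(t)$. If $\beta=1$, then*

$$\ln\frac U{F(et)}\le\ln\Lambda(t)+\omega(et)-\frac16\sum_{i=0}^5\omega(e^{i/6}t).$$

*Proof.* Rescale costs and utilities so that $t=1$ and $F(1)=1$. Write $q=q(1)=\pi(1)$, $I=I(1,e)$, $M=M(1,e)$ and $\Lambda=\Lambda(1)$. Take $s$ and $b$ from Lemma 4.

Suppose first that $\beta\ge e/(e-1)$. Then $1+s\le e$, so (5), (7) and (2) give

$$\frac U{F(e)}\le e^{-I(1+s,e)}\Bigl(1+\frac{bq}{F(1+s)}\Bigr)\le e^{-I}\bigl(e^{I(1,1+s)}+bq\bigr)\le e^{-I}\bigl(1+(s+b)q\bigr)\le\Lambda .$$

Now let $\beta=1$. Put

$$\Delta=\int_1^e\pi\le(e-1)q,\qquad Z=e^{q+1/e},\qquad\Gamma=Z-1-\Delta.$$

The tangent bound $Z\ge\sigma q+\sigma(1+1/e-\ln\sigma)$, at $\sigma=e$, $1.93$ and $2.09$, gives

$$Z\ge1+eq,\qquad Z\ge1.37+1.93q,\qquad Z\ge1.31+2.09q.\tag{8}$$

Consequently,

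$$\Gamma\ge eq-\Delta\ge q,\qquad\Gamma\ge\frac{1+0.55q}e,\qquad\Gamma\ge\frac{1+q}e-\frac1{16}.\tag{9}$$

We claim that

$$U-F(e)\le\Gamma+\tfrac54\,\omega(e)F(e).\tag{10}$$

*Case 1: $s\le e-1$.* Here $F(e)\ge F(1+s)+\Delta-sq$. By (5), $U-F(e)\le(s+b)q-\Delta\le\Gamma$.

*Case 2: $s\ge e-0.55$.* Here $b\le0.55$, so (6) and (9) give $U-F(e)\le\Gamma$.

*Case 3: $e-1<s<e-0.55$.* Here $b<1$, so (6) and (9) give $U-F(e)\le\Gamma+1/16$. Since $F(e)\ge1$, this proves (10) if $\omega(e)=1/20$.

Otherwise $\omega(e)=M(e,e^{7/6})<1/20$. Let $X$ be the sum of the jumps of $F$ in $(e,e^{7/6}]$. Since $I(e,e^{7/6})\le1/6$, summing these jumps with the help of (7) gives

$$X\le F(e)\,e^{1/6}\bigl(e^{\omega(e)}-1\bigr)\le\tfrac54\,\omega(e)F(e).$$

We have $e<1+s<e+0.45<e^{7/6}$. So (5) gives

$$U-F(e)\le(1+s-e)q+X+bq\le q+X\le\Gamma+X,$$

which completes the proof of (10).

By (7), $e^I\le1+\Delta$. Hence $\Gamma\le Z-e^I=e^I(\Lambda-1)$. The last bound in (8), together with $q\le1$, also gives $\Lambda\ge Z/(1+(e-1)q)\ge5/4$. Dividing (10) by $F(e)=e^{I+M}$ yields

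$$\frac U{F(e)}\le\Lambda-(\Lambda-1)(1-e^{-M})+\tfrac54\,\omega(e).$$

Divide by $\Lambda$ and use $\ln x\le x-1$ to obtain

$$\ln\frac U{F(e)}\le\ln\Lambda-\tfrac15(1-e^{-M})+\omega(e).$$

Finally, $\Sigma=\sum_{i=0}^5\omega(e^{i/6})$ is at most $\min\{M,0.3\}$. Thus $1-e^{-M}\ge\Sigma-\Sigma^2/2\ge0.85\,\Sigma$, and $0.85/5>1/6$. ∎

*Proof of Theorem 2.* The running time follows from the loop bounds. Lemma 3 with $Y=\emptyset$ gives the $(1-1/e,1)$ guarantee.

Consider a window of log-length $W$, and integrate the logarithmic form of Lemma 5 over it against $dt/t$. By Lemma 1, $\ln\Lambda$ contributes at most $-W\ln\psi(\beta)+1/2$. Each difference $\omega(et)-\omega(e^{i/6}t)$ integrates to at most $1/20$, because $0\le\omega\le1/20$ and the two arguments differ by a factor of at most $e$. Replacing $F(et)$ by $A(et)$ adds at most $4W/K$. Summing over the windows,

$$\int_{B_1}^{B_2}\ln\frac{\mathrm{OPT}(B)}{A_{\mathcal P}(\beta B)}\,\frac{dB}B\le-L\ln\psi(\beta)+\Bigl\lceil\frac LK\Bigr\rceil+\frac{4L}K\le-L\ln\psi(\beta)+\varepsilon L+1.\qquad∎$$

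### 5.3 Algorithms to Summarize the Frontier

We return to the cardinality cost and the notation of Section 5.1.

**Summaries with the best average ratio.** Given $h>0$, select at most $L/h+2$ greedy prefixes so as to maximize $\int_{B_1}^{B_2}\ln A_{\mathcal P}(\beta B)\,dB/B$. This objective is a sum over consecutive selected prefixes, so dynamic programming finds the best selection. That selection also maximizes $\rho_\beta$, although $\mathrm{OPT}$ is unknown.

**Theorem 3.** *For the cardinality cost, $\beta\in[1,e]$ and $h>0$, this summary satisfies*

$$\rho_\beta\ge\psi(\beta e^{-h/2})\,e^{-(1+h)^2/L}.$$

*Proof.* It suffices to analyze a random selection. Put $u(y)=\ln\varphi(e^y)$, so that $0\le u'\le1$, and let $y_0=\ln(\beta B_1)\ge0$. Take a uniformly shifted grid of spacing $h$. Select $G_{\lfloor e^y\rfloor}$ for $y=y_0$ and for every grid point $y\in[y_0,y_0+L]$.

At budget $e^y$, the set selected for the point $\max\{y_0,y-\xi\}$ is affordable, where $\xi$ is the distance from $y$ to the preceding grid point. For each $y$, $\xi$ is uniform on $[0,h)$. Rounding loses at most $\ln2$ at any point. By (4), its expected total loss is at most $1/2+(h/2)\ln2$.

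Put $\Phi(\xi)=\int_{y_0}^{y_0+L}u(y-\xi)\,dy$. Since $0\le u'\le1$, the function $\Phi(\xi)+\xi^2/2$ is convex. Jensen's inequality gives $\mathbb E\,\Phi(\xi)\ge\Phi(h/2)-h^2/24$. Bound $\Phi(h/2)$ by Lemma 2 with $\gamma=\beta e^{-h/2}$. The losses sum to $1+(h/2)\ln2+h^2/24\le(1+h)^2$. ∎

**Summaries with no worst-case loss.** Budgets at which greedy is nearly tight are rare. This also permits a small summary under the original definition of [15]. Let $\alpha=1-1/e$ and

$$U_k=\min_{0\le j\le n}\bigl(\varphi(j)+k\varphi'(j)\bigr)\ge\mathrm{OPT}(k).$$

Set $k_1=1$. Let $k_{i+1}$ be the least $k\in(k_i,n]$ with $\alpha U_k>\varphi(k_i)$, and stop if there is none. Return $\emptyset$ and the sets $G_{k_i}$.

**Theorem 4.** *For the cardinality cost, this family is a $(1-1/e,1)$-approximate Pareto frontier with $O(\log n)$ points. Some instances require $\Omega(\log n)$ points.*

*Proof.* We may assume $\varphi(1)>0$. The definition of $U_k$ gives $U_k-\varphi(j+1)\le(1-1/k)(U_k-\varphi(j))$. Since $(1-1/k)^k\le e^{-1-1/(2k)}$, the slack $d_k=\varphi(k)-\alpha U_k$ satisfies

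$$\varphi(1)/(9n)\le d_k\le n\varphi(1).$$

In particular $d_k>0$, so the selection rule gives the approximation guarantee.

The function $(U_k-\varphi(t))e^{t/k}$ is nonincreasing. It equals $U_k$ at $t=0$ and $U_k-ed_k$ at $t=k$. Hence $E_k(t)=U_k(1-e^{-t/k})$ satisfies

$$0\le\varphi(t)-E_k(t)\le ed_k\qquad(0\le t\le k).$$

Group the selected indices into $O(\log n)$ classes, each with slacks in an interval $[s,2s]$. Let $k<l$ belong to one class. Then $E_k$ and $E_l$ differ by at most $2es$ on $[0,k]$.

Let $R_k(x)=2x-x^2/U_k$. Then $E_k(2t)=R_k(E_k(t))$, and $R_l$ is $2$-Lipschitz on $[0,U_l]$. For $x=E_k(k/2)=(1-e^{-1/2})U_k$,

$$x^2\Bigl(\frac1{U_k}-\frac1{U_l}\Bigr)=R_l(x)-E_k(k)\le2\,|x-E_l(k/2)|+|E_l(k)-E_k(k)|\le6es .$$

Thus $U_k(U_l-U_k)/U_l\le110s$, which implies $\min\{U_k,\,U_l-U_k\}\le220s$.

The selection rule gives $U_{k_{i+1}}>U_{k_i}+d_{k_i}$. So the values $U_k$ within a class are more than $s$ apart. If a class had at least $441$ members, its $221$st and $441$st would contradict the preceding bound. Each class therefore has constant size.

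For $f(S)=|S|$, a set of size $k$ serves only the budgets in $[k,k/\alpha]$. This gives the lower bound. ∎

## 6 Matching Lower Bounds

Unit weights suffice for the lower bounds. Let $\ell=\lceil\ln n\rceil$, and take the range $[B_1,B_2]=[\ell^4,n/\ell^3]$, whose log-length is $L=(1-o(1))\ln n$.

**Theorem 5.** *Fix $\beta\in[1,e]$, $h\ge0$ and $\varepsilon>0$. For all large $n$ there is a distribution of monotone submodular functions on $n$ unit-cost items with the following property. Consider any randomized algorithm whose queries and output sets number at most $n^{(\ln n)/2}$ in total. With probability $1-o(1)$, its output $\mathcal P$ satisfies:*

1. *If $h=0$, then $A_{\mathcal P}(\beta B)\le(\psi(\beta)+\varepsilon)\,\mathrm{OPT}(B)$ for all $B\in[B_1,B_2]$ simultaneously.*
2. *If $h>0$ and $|\mathcal P|\le L/h+2$, then $\rho_\beta(\mathcal P)\le\psi(\beta e^{-h/2})+\varepsilon$.*

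*Proof.* Let $\gamma=\beta e^{-h/2}$, and fix $p\in(0,1)$ with

$$\gamma^p(1-p)^{1-p}<\psi(\gamma)+\varepsilon.\tag{11}$$

If $\gamma<e$, the choice $p=1-\gamma/e$ makes the left side equal to $\psi(\gamma)$. If $\gamma=e$, any small enough $p$ works.

*The instance.* Each block hides a good set, as in [9, 16]. Put $k=\ell^3$ and $d=\ell^2$. Form $m=\lfloor n/(8\ell^5)\rfloor$ disjoint blocks $\mathcal V_j$ of size $8\ell^5$, and give leftover items no utility. In each block, choose a uniformly random $k$-subset $O_j$. For $T\subseteq\mathcal V_j$, let

$$y=\max\{|T\cap O_j|-d,\,0\},\qquad v=|T|-y,\qquad g_j(T)=k-(k-y)(1-1/k)^v .$$

A new item of $O_j$ has marginal gain $(1-1/k)^v$. Any other new item of the block has gain $(1-y/k)(1-1/k)^v$. Both $y$ and $v$ are nondecreasing in $T$, so $g_j$ is monotone and submodular. Hence so is

$$f(S)=\sum_{j=1}^m j^{\,p-1}\min\{g_j(S\cap\mathcal V_j),\,k-d\}.$$

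Define $\bar f$ in the same way, with each $g_j$ replaced by $\bar g(T)=k-k(1-1/k)^{|T|}$.

*The algorithm sees only $\bar f$.* Bernoulli's inequality gives $g_j\ge\bar g$. If $|T|\ge k\ell$, both are at least $k-d$, so their truncations agree. If $|T|<k\ell$, they agree unless $|T\cap O_j|>d$. For a fixed $T$, this event has probability at most

$$\binom{k\ell}d\Bigl(\frac1{8\ell^2}\Bigr)^d\le(e/8)^d\le e^{-\ell^2}.$$

Fix the algorithm's random bits and run it on $\bar f$. Take a union bound over all blocks and all sets that it queries or outputs. With probability $1-o(1)$, $f$ and $\bar f$ agree on all these sets, so the run on $f$ is identical. Assume this event from now on.

*The optimum.* For $B\in[B_1,B_2]$, let $r=\lfloor B/k\rfloor$, so that $\ell\le r\le m$. We have $g_j(O_j)\ge k-d$. The set $O_1\cup\dots\cup O_r$ therefore shows that, uniformly in $B$,

$$\mathrm{OPT}(B)\ge(k-d)\sum_{j\le r}j^{\,p-1}\ge(1-o(1))\,\frac kp\Bigl(\frac Bk\Bigr)^p.\tag{12}$$

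*The output.* For a nonempty set $S$, put $x_j=|S\cap\mathcal V_j|/(k-1)$ and $x=|S|/(k-1)$. Since $1-1/k\ge e^{-1/(k-1)}$,

$$\bar f(S)\le k\sum_j j^{\,p-1}(1-e^{-x_j}).$$

Let $z_0=x/(1-p)$ and $\lambda=z_0^{\,p-1}$. Define

$$\chi(w)=\max_{a\ge0}\bigl(w(1-e^{-a})-\lambda a\bigr).$$

This nondecreasing function is $0$ for $w\le\lambda$, and equals $w-\lambda-\lambda\ln(w/\lambda)$ otherwise. Therefore

$$\frac{\bar f(S)}k\le\lambda x+\int_0^{z_0}\chi(z^{p-1})\,dz=z_0^{\,p}(1-p)+z_0^{\,p}\,\frac{(1-p)^2}p=\frac{(1-p)^{1-p}}p\,x^p .$$

Together with (12), this shows that every $S\in\mathcal P$ and every $B\in[B_1,B_2]$ satisfy

$$f(S)\le(1+o(1))\,(1-p)^{1-p}\,(|S|/B)^p\,\mathrm{OPT}(B).\tag{13}$$

Statement 1 follows from (11) and (13).

For statement 2, we may assume that $\mathcal P$ has a nonempty set of size at most $\beta B_1$, since otherwise $\rho_\beta=0$. Let $\sigma(B)$ be the largest size of a set in $\mathcal P$ that does not exceed $\beta B$. The range splits into at most $|\mathcal P|$ intervals on which $\sigma$ is constant. An interval of log-length $L_i$ contributes at least $L_i^2/2$ to $\int\ln(\beta B/\sigma(B))\,dB/B$. By Cauchy–Schwarz, the log-uniform average of $\ln(\sigma(B)/B)$ is at most

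$$\ln\beta-\frac L{2|\mathcal P|}\le\ln\gamma+o(1).$$

Now (11) and (13) give statement 2. ∎

**Discussion.** Fix any distribution of a positive multiplier $X$, and take the budget $B=X\sqrt n$. This budget lies in $[B_1,B_2]$ with probability $1-o(1)$. By Theorem 5, no fixed distribution of multipliers allows a polynomial-query algorithm an expected ratio above $e^{-1/e}$ by a constant. By Theorems 1 and 2, log-uniform multipliers over growing ranges approach this value. So $e^{-1/e}$ is the supremum of the budget-smoothed ratio of [13], and the same holds for knapsack constraints.

## 7 Conclusion

For monotone submodular utility and linear cost, the worst point of a frontier is governed by $1-1/e$, while its average over many budget scales is governed by $e^{-1/e}$. For the cardinality cost, the single expression $\psi(\beta e^{-h/2})$ gives the exact asymptotic effect of extra budget and of keeping fewer points.

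Two questions remain for general weights. Theorem 2 does not cover $1<\beta<e/(e-1)$. The degree of its running time is also exponential in $1/\varepsilon$, and we do not know whether a practical algorithm attains the same threshold.
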